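# From One Regime to All: Optimal Monetary Policy via Offline Learning under the Lucas Critique

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) assumes that the environment stays fixed when the policy changes, which fails if the public anticipates policy. The leading remedy requires policy news shocks at every horizon. We prove that no news shock is needed when the historical rule saturates, as a logistic rule for raising or cutting rates does. In a linear rational expectations economy with infinitely many unknown anticipation effects, one such regime identifies all of them, and hence the optimal rule. We construct confidence sets for this rule and determine the minimax regret, including the constant in its exponent. With $p$ state variables and $T$ observations, the best rate over bounded Markov rules is $\exp\{-c(\log T)^{p/(p+1)}\}$. Identification extends to economies with hidden states, and announced online experiments restore a polynomial rate.

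**Keywords:** Economic policy; Rational expectations; Identification; Minimax regret

## 1 Introduction

A monetary policy rule, such as that of Taylor (1993), tells the central bank how to act and tells the public what to expect. Wang and Yang (2024) ask whether the best rule can be learned from the record of a suboptimal one. They treat each decision of the Federal Reserve as a rate increase or cut, adopt a logistic policy, and construct confidence intervals for its optimal coefficients. Like the work they build on (Luckett et al., 2020; Shi et al., 2022), they model the economy as a Markov decision process (MDP) whose law is the same under every policy.

However, a new rule changes expectations and therefore changes that law (Lucas, 1976). Under a single linear rule, economies with different optimal policies can generate identical data (Sargent, 1976; Beyer and Farmer, 2008).

The closest work on this problem is McKay and Wolf (2023). They show that, in linear economies, responses to policy news at all horizons determine the effect of every rule. Only a few policy shocks are available in practice. Researchers therefore optimize over the directions those shocks span (Barnichon and Mesters, 2023; Kitagawa and Martinalli, 2026), add structural restrictions (Beraja, 2023; Caravello et al., 2026), or obtain further directions from changes of regime (Manuel and Wolf, 2026). It is classical that rich forcing dynamics help to identify models of finite order (Pesaran, 1987; Zadrozny, 2022). Mavroeidis (2021) uses a policy nonlinearity, the zero lower bound, to identify a structural vector autoregression. To our knowledge, neither identification of unrestricted anticipation effects from one regime without news shocks nor its statistical cost has been established.

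We show that the discrete policy of Wang and Yang supplies the missing variation. Far from target, the bank is expected to stay at one extreme until a turning point, whose date depends on the state. Different states thus act as announcements about different dates. This observation leads to three contributions.

First, one saturating regime identifies every anticipation effect and the optimal rule (Theorem 1). With hidden states, responses to one transitory policy shock, interacted with an observed non-policy shock, identify the entire infinite matrix that McKay and Wolf require (Theorem 4).

Second, we find the minimax regret. If anticipation effects decay like $r^k$ and the discount factor is $\gamma$, it equals $(r^2/\gamma)^{(1+o(1))k_T}$, where $k_T$ is an effective horizon determined by the historical regime (Theorem 2). A quadratic program attains this rate and yields confidence sets.

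Third, we evaluate $k_T$. It is at most of order $(\log T)^{p/(p+1)}$ for every bounded Markov rule, and logistic rules attain this order (Theorem 3). The optimal rule can therefore be learned offline, but not at a polynomial rate.

Section 2 treats offline learning with an observed state. Section 3 covers hidden states, continuous actions and online learning. Section 4 concludes, and the Appendix contains the proofs.

## 2 Identification and Estimation in Discrete Action Spaces under Offline Learning

### 2.1 Settings

Let $S_t\in\mathbb R^p$ be the state, $A_t$ the action, and $Y_t\in\mathbb R^m$ the deviations of the target variables from their targets. Let $\mathbb E_t$ condition on the public's information $\mathcal F_t$ once $A_t$ is chosen. Under every policy,

$$
\begin{pmatrix}S_{t+1}\\ Y_t\end{pmatrix}=\Gamma_0+\Gamma_1S_t+\sum_{k\ge0}\Theta_k\,\mathbb E_tA_{t+k}+e_{t+1}.\tag{1}
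$$

This is the solution form of a determinate linear rational expectations model with forcing variable $A_t$ (Blanchard and Kahn, 1980). We do not bound the number of forward-looking variables behind it. The action may be a deviation from a fixed linear rule that secures determinacy. An MDP is the special case $\Theta_k=0$ for $k\ge1$.

The parameter is $\theta=(\Gamma_0,\Gamma_1,\Theta_0,\Theta_1,\dots)$. Its first $p$ rows form the *state block* $(M_0,M,B_0,B_1,\dots)$, with shock $\varepsilon_{t+1}$ of covariance $\Sigma$. The other rows form the *outcome block* and carry a superscript $Y$. We observe $(S_t,A_t,Y_t,S_{t+1})$ for $t=1,\dots,T$.

**Assumption 1. Shocks and Stability:** The shock $e_{t+1}$ is $N(0,\Omega)$ and independent of $\mathcal F_t$, with $\Omega$ positive definite. The spectral radius of $M$ is below one, and $\sum_k|\Theta_k|<\infty$.

**Assumption 2. One Regime:** In the data, $A_t\in[0,1]$ and $X_t=(S_t,A_t)$ is a stationary Markov chain with respect to $(\mathcal F_t)$. Given $\mathcal F_{t-1}$ and $e_t$, the law of $A_t$ depends only on $S_t$.

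**Assumption 3. Saturation:** $\mathbb E(A_t\mid S_t=s)=G(\beta^\top s)$, where $G(-\infty)=0$, $G(+\infty)=1$ and $\beta^\top M^p\ne0$.

**Assumption 4. Decay:** For known $Q$ and $0<r<\sqrt\gamma<1$, the entries of $\Gamma_0$ and $\Gamma_1$ are bounded in absolute value by $Q$, those of $\Theta_k$ by $Qr^k$, and those of $\Omega$ by $Q^2$.

Assumption 2 concerns whichever equilibrium generated the data and does not require uniqueness. Assumption 3 covers the logistic function $\Lambda(x)=1/(1+e^{-x})$, ordered choice and deterministic thresholds. Neither $G$ nor $\beta$ needs to be known. Its last condition, equivalent to $\beta^\top M^k\neq0$ for all $k$, says that policy responds to something persistent.

We next define the optimal rule. Starting from a given state $s_0$, the bank commits to a *plan*. This is a real process adapted to the history of shocks, with $\|A\|_\gamma^2=\sum_{t\ge0}\gamma^t\mathbb EA_t^2<\infty$. For a given $\lambda>0$, its value is

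$$
V(A)=-\sum_{t\ge0}\gamma^t\,\mathbb E\big(|Y_t|^2+\lambda A_t^2\big).
$$

Put $(FA)_t=\mathbb E_tA_{t+1}$ and $(LA)_t=A_{t-1}$, with $(LA)_0=0$. Then $F^*=L/\gamma$ and $\|F\|=\varrho:=\gamma^{-1/2}$. Write $B(z)=\sum_kB_kz^k$, and likewise $\Theta^Y(z)$. By (1), $\mathbb E_tY_t=y_t+(\mathcal TA)_t$, where $y$ is the path under $A=0$ and

$$
\mathcal T=\Theta^Y(F)+\Gamma_1^YL(I-ML)^{-1}B(F).
$$

This operator is bounded under Assumption 4. Completing the square gives the optimal plan $A^*=-(\mathcal T^*\mathcal T+\lambda)^{-1}\mathcal T^*y$ and the regret bounds

$$
\lambda\|A-A^*\|_\gamma^2\le V(A^*)-V(A)\le(\lambda+\|\mathcal T\|^2)\|A-A^*\|_\gamma^2.\tag{2}
$$

The operators $F$ and $L$ only shift the coefficients of affine processes. Hence $A_t^*=a_t^*+\sum_{j=1}^t\beta_{t-j}^{*\top}\varepsilon_j$, with coefficients determined by $\theta$. These are the coefficients of the optimal rule. The formulas also show that $\theta\mapsto A^*(\theta)$ is Lipschitz in the norm

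$$
\|\theta\|=|\Gamma_0|+|\Gamma_1|+\sum_k\varrho^k|\Theta_k|
$$

on bounded sets where $M$ stays near a fixed stable matrix.

To see why an MDP is insufficient, let the state be exogenous and $Y_t=1-\mathbb E_tA_{t+1}+\text{noise}$. Given $S_t$, the action predicts neither $Y_t$ nor $S_{t+1}$ in the data, so an MDP learner chooses $A_t=0$. The optimal plan is $A_t=1/(1+\gamma\lambda)$ for $t\ge1$.

### 2.2 Identification from the Behavior Policy

Let $Pf(x)=\mathbb E\{f(X_{t+1})\mid X_t=x\}$, so that $\mathbb E_tA_{t+k}=P^kA(X_t)$. Let $\|\cdot\|_2$ be the stationary $L^2$ norm, $L_0^2$ the functions with mean zero, and $\tilde A=A-\mathbb EA$. Define

$$
d_k=\min\{\|q(P)\tilde A\|_2:\ q\text{ a monic polynomial of degree }k\}.
$$

Thus $d_k$ is the residual standard deviation when the $k$-period policy forecast is regressed on a constant and all shorter forecasts.

**Lemma 1.** *Under Assumptions 1 and 2:*

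*(a) $P$ is compact, its spectral radius on $L_0^2$ is below one, and $d_k\le C\exp(-ck^{1+1/p})$ for some $c,C>0$.*

*(b) If Assumption 3 also holds, then $d_k>0$ for every $k$.*

Part (b) excludes finite linear relations among the forecasts, and the spectral gap then excludes infinite ones. This step follows the dichotomy of Douglas et al. (1970) between rational and cyclic functions.

**Theorem 1.** *Under Assumptions 1–3, the law of the observed process determines $\theta$ and $\Omega$. It therefore determines the value of every bounded plan and, under Assumption 4, the optimal rule.*

### 2.3 Offline Confidence Sets and Minimax Regret

We replace expectations by realizations (McCallum, 1976) and use a continuum of instruments (Carrasco and Florens, 2000). Let $\Sigma_\infty=\sum_{j\ge0}M^j\Sigma M^{j\top}$ and choose $0<\kappa<1/(4\|\Sigma_\infty\|)$, which requires only an upper bound on this variance. The instrument $\Psi(s)$ is the function

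$$
\xi\mapsto\exp(\kappa|s|^2+i\xi^\top s),
$$

regarded as an element of $L^2\{\mathbb R^p,(1+|\xi|^2)^{-p}d\xi\}$. With $K=\lceil\log T/\log(1/r)\rceil$ and $n=T-K$, put

$$
D_T(\theta)=\frac1n\sum_{t=1}^n\Big\{\begin{pmatrix}S_{t+1}\\Y_t\end{pmatrix}-\Gamma_0-\Gamma_1S_t-\sum_{k\le K}\Theta_kA_{t+k}\Big\}\otimes\Psi(S_t).
$$

Let $\hat\theta$ minimize $\|D_T\|^2$ under the bounds of Assumption 4, with $\hat\Theta_k=0$ for $k>K$. This is a finite convex quadratic program. The learned plan is $\hat A=A^*(\hat\theta)$, or zero if $\hat M$ is unstable. The confidence set $\mathcal C_T$ consists of the parameters within the same bounds that satisfy

$$
\|D_T(\theta)\|^2\le\frac{4(p+m)Q^2}{\alpha(1-r)^4n^2}\sum_{t=1}^n\|\Psi(S_t)\|^2 .
$$

Its image under $A^*$ is a simultaneous confidence set for all coefficients of the optimal rule.

Define $k(\delta)=\min\{k:d_k\le\delta\}$ and the **effective horizon** $k_T=k(T^{-1/2})$. For $h(z)=\sum_jh_jz^j$, write $\|h\|_\varrho=\sum_j\varrho^j|h_j|$. Lemma 2 converts moment errors into forecast errors, and Lemma 3 converts forecast errors into coefficient errors.

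**Lemma 2.** *Under Assumptions 1 and 2, there are $n_0\ge1$ and $C$ such that $\|P^{n_0}f\|_2\le C\|\mathbb Ef(X_t)\Psi(S_t)\|$ for all $f\in L^2$.*

**Lemma 3.** *Under Assumptions 1–4, fix $C_0$. As $\delta\to0$, uniformly over $h$ with $|h_j|\le C_0r^j$ and $\|h(P)\tilde A\|_2\le C_0\delta$,*

$$
\|h\|_\varrho\le(r\varrho)^{(1-o(1))k(\delta)}.
$$

**Theorem 2.** *Under Assumptions 1–4, fix $\Omega$, the state block and the law of $(X_t)$. Let the outcome block range over all values allowed by Assumption 4.*

*(a) Uniformly over this range, $\mathcal C_T$ has asymptotic coverage at least $1-\alpha$. For every $\eta>0$, with probability tending to one uniformly,*

$$
\sup_{\theta'\in\mathcal C_T\cup\{\hat\theta\}}\|\theta'-\theta\|^2+V(A^*)-V(\hat A)\le(r^2/\gamma)^{(1-\eta)k_T}.
$$

*(b) There is $c>0$ with the following property. For every $T$ and every procedure, even one that knows all the fixed quantities, some outcome block makes its regret at least $c(r^2/\gamma)^{k_T}$ with probability at least $1/3$.*

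A sample of length $T$ is therefore worth, to first order in the exponent, exact knowledge of the first $k_T$ anticipation effects.

### 2.4 The Effective Horizon

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) For every behavior policy, $k_T=O\{(\log T)^{p/(p+1)}\}$. Under Assumption 3, $k_T\to\infty$.*

*In (b) and (c), let $A_t\in\{0,1\}$ and $\mathbb P(A_t=1\mid S_t)=\Lambda(\beta^\top S_t)$ with $\beta\ne0$.*

*(b) Suppose $M_0=0$, all $B_k=0$, $\Sigma$ is diagonal, $M=\operatorname{diag}(e^{-\ell_1},\dots,e^{-\ell_p})$ and all $\beta_i\neq0$. For almost every $\ell\in(0,\infty)^p$, and for every $\ell$ if $p=1$,*

$$
k_T\sim(2\,p!\,\ell_1\cdots\ell_p)^{-1/(p+1)}\Big(\frac{p+1}{2p}\log T\Big)^{p/(p+1)}.
$$

*Under Assumption 4, also $|\hat\Theta_k-\Theta_k|=O_P(T^{-1/2+\eta})$ for each fixed $k$ and $\eta>0$.*

*(c) Suppose only that $B_k=0$ for $k\ge1$. For almost every $(M_0,M,B_0,\Sigma)$,*

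$$
k_T=(\log T)^{p/(p+1)+o(1)}.
$$

Theorem 2(b) does not use Assumption 3, so part (a) rules out polynomial regret for every bounded Markov rule. Part (b) has the structure of the textbook New Keynesian model, with exogenous states and forward-looking outcomes. There, each fixed anticipation effect is estimated at nearly the parametric rate, although the optimal rule is not. For $p=1$, the minimax regret is

$$
\exp\Big\{-(1+o(1))\log(\gamma/r^2)\sqrt{\log T/(2\ell_1)}\Big\}.
$$

Part (c) shows that the exponent survives almost every feedback from the current action to the state.

## 3 Extensions to Hidden States, Continuous Action Spaces and Online Learning

### 3.1 Identification with Hidden States

We now drop the observed Markov state and the normality of shocks. Let $\mathcal N_t$ be the history of non-policy shocks. Let $U_t$ be independent uniform variables, independent of $\mathcal N_\infty$, and put $\mathcal F_t=\mathcal N_t\vee\sigma(U_s:s\le t)$. The bank sets $A_t=1\{U_t\le\Lambda(Z_t)\}$ for an observed index $Z_t$. Its only shock is thus transitory and unanticipated. The economy is

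$$
Y_t=Y_t^0+\sum_{j\ge0,\,k\ge0}\Phi^Y_{jk}\mathbb E_{t-j}A_{t-j+k},\qquad
Z_t=Z_t^0+\sum_{j\ge1,\,k\ge0}\Phi^Z_{jk}\mathbb E_{t-j}A_{t-j+k}.\tag{3}
$$

Here $Y_t^0$ is any integrable function of the non-policy shocks, and $Z_t^0$ is $\mathcal N_t$-measurable. The response of $Y_j$ to date-0 news about $A_k$ is

$$
J_{jk}=\sum_{i=0}^{\min(j,k)}\Phi^Y_{j-i,k-i}.
$$

This is the sequence-space Jacobian of Auclert et al. (2021), from which McKay and Wolf (2023) obtain the optimal targeting rule.

**Assumption 5. Feedback and Variation:** The arrays in (3) are absolutely summable, and $\Phi^Z_{k0}\ne0$ for $k\ge1$. There is an observed $\mathcal N_0$-measurable vector $N$ with full support such that $Z_k^0=\psi_k^\top N+\xi_k$ for $k\ge1$. Each $\xi_k$ is independent of $N$ with $\mathbb Ee^{\xi_k}<\infty$, and the $\psi_k$ are pairwise linearly independent.

For example, $N$ can be the current and lagged value of one observed independent shock whose effect on $Z^0_k$ is $\rho_1^k+\rho_2^k$, with $0<\rho_1<\rho_2<1$. An equilibrium exists whenever $\sum|\Phi_{jk}^Z|<4$, by contraction in $\sup_t\mathbb E|A_t-A_t'|$. The theorem does not need this bound.

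Following Angrist et al. (2018), define impulse responses by inverse probability weighting:

$$
\omega=\frac{A_0}{\Lambda(Z_0)}-\frac{1-A_0}{1-\Lambda(Z_0)},\qquad \nu_k(N)=\mathbb E(\omega A_k\mid N).
$$

**Theorem 4.** *Under Assumption 5, in every equilibrium of (3) and for every $j\ge0$, the row $(J_{jk})_{k\ge0}$ is the unique absolutely summable solution of*

$$
\mathbb E(\omega Y_j\mid N)=\sum_{k\ge0}J_{jk}\,\nu_k(N)\quad\text{almost surely}.
$$

*In particular, $J$ is identified.*

The proof finds states in which every future decision except the one at date $k$ is nearly certain. A surprise today then carries news about date $k$ alone. This is a form of identification at infinity (Chamberlain, 1986).

### 3.2 Continuous Action Spaces

Section 2 allows any saturating rule on $[0,1]$, including a truncated Taylor rule. Suppose instead that $A_t$ is normal with linear mean and constant variance, and that the equilibrium is linear. All $P^k\tilde A$ then lie in a space of dimension $p+1$, so $d_{p+1}=0$. The proof of Theorem 2(b) needs only a finite variance of $A_t$, and it bounds the minimax regret away from zero for all $T$. This recovers the classical observational equivalence.

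### 3.3 Online Learning

The bank can overcome the slow rate by announcing its experiments.

**Proposition 1.** *Let Assumptions 1 and 4 hold. Suppose the actions are independent fair coins, each announced $K=\lceil\log T/\{2\log(1/r)\}\rceil$ periods ahead, and the state is stationary. Then the plan based on least squares has regret $O_P(T^{-\zeta}\log T)$, where $\zeta=1-\log\gamma/(2\log r)>0$.*

## 4 Conclusion

One historical regime can reveal the optimal monetary policy rule even though the public would respond to its adoption. Saturation provides identification, and the effective horizon $k_T$ measures how much a finite record reveals. Linear rules keep this horizon bounded, logistic rules can raise it to order $(\log T)^{p/(p+1)}$, and announced experiments reach order $\log T$.

These results rely on linearity of the private sector. Some restriction of this kind is unavoidable, because the fitted MDP is itself a nonlinear economy with the same data. We have not obtained a rate for Theorem 4. When the state block has anticipation terms, Theorem 2 still gives the rate in terms of $k_T$, but our only lower bound on $k_T$ is that it diverges.

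## Appendix: Proofs

Positive constants $c,C$ may change from line to line. Write $\phi_\Xi$ for the $N(0,\Xi)$ density, $\bar f(s)=\mathbb E\{f(X_t)\mid S_t=s\}$ and $w(X_t)=\mathbb E_tS_{t+1}$. Then

$$
Pf(x)=\int\bar f(s')\,\phi_\Sigma\{s'-w(x)\}\,ds'.
$$

Since actions are bounded,

$$
S_t=M^tS_0+\sum_{j<t}M^j\varepsilon_{t-j}+\text{a uniformly bounded term}.\tag{4}
$$

Under stationarity, $w(X_t)$ is therefore a $N(0,\Sigma_\infty-\Sigma)$ vector plus a bounded one.

For bounded $v$ and $\eta\in(0,1)$, we have $\phi_\Sigma(u+v)\ge c\phi_{(1-\eta)\Sigma}(u)$ and $|\partial^\alpha\phi_\Sigma(u+v)|\le C\phi_{(1+\eta)\Sigma}(u)$. Let $\mu$ be the stationary density of $S_t$, and $p_t(x,\cdot)$ its density given $X_0=x=(s,a)$. Averaging over $w(X_{t-1})$ gives

$$
\mu\ge c\phi_{\Sigma_\infty-\eta\Sigma},\qquad|\partial^\alpha\mu|\le C\phi_{\Sigma_\infty+\eta\Sigma},\qquad|\partial_{s'}^\alpha p_t(x,s')|\le C\phi_{\Sigma_\infty+\eta\Sigma}(s'-M^ts).\tag{5}
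$$

### A.1 Proof of Lemma 1

*Compactness.* Put $\Xi=\Sigma_\infty-\Sigma/4$. By (5), $f\mapsto\bar f$ is bounded into $L^2(\phi_\Xi)$. On that space, the Mehler operator

$$
U_\tau g(s)=\int g(\tau s+\sqrt{1-\tau^2}\,u)\,\phi_\Xi(u)\,du
$$

is self-adjoint with eigenvalues $\tau^{|\alpha|}$, $\alpha\in\mathbb N_0^p$.

For $\tau<1$ close to one, $\Sigma_\tau=\tau^{-2}\{\Sigma-(1-\tau^2)\Xi\}$ is positive definite. Moreover $Pf=WU_\tau\bar f$, where $Wg(x)=\int g(s)\phi_{\Sigma_\tau}\{s-w(x)/\tau\}ds$. The Cauchy–Schwarz inequality and a Gaussian integral give

$$
|Wg(x)|^2\le C\|g\|^2_{L^2(\phi_\Xi)}\exp\{\tau^{-2}w(x)^\top(2\Xi-\Sigma_\tau)^{-1}w(x)\}.
$$

The right side is integrable if $\tau^2(2\Xi-\Sigma_\tau)-2(\Sigma_\infty-\Sigma)$ is positive definite. This matrix equals $\Sigma/2$ at $\tau=1$, so $W$ is bounded for some $\tau<1$. The singular values of $P$ thus satisfy $s_j\le C\exp(-cj^{1/p})$.

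*Spectral radius.* If $Pf=zf$ with $|z|=1$, then $\mathbb E|f(X_1)-Pf(X_0)|^2=\|f\|_2^2-\|Pf\|_2^2=0$. The law of $X_1$ given $X_0$ is equivalent to the stationary law, so $f$ is constant. As $P$ is a compact contraction, its spectral radius on $L_0^2$ is below one.

*Bound on $d_k$.* We use a standard Krylov argument (see Moret, 1997). If $d_k>0$, orthonormalize $\tilde A,\dots,P^k\tilde A$ to obtain $v_0,\dots,v_k$. The matrix $(\langle Pv_{j-1},v_i\rangle)_{i,j=1}^k$ is triangular with diagonal entries $d_j/d_{j-1}$. Its determinant $d_k/d_0$ is at most $s_1\cdots s_k$. This proves (a).

*Part (b).* If some $d_k=0$, all $P^j\tilde A$ lie in a finite-dimensional space of bounded functions. The $L^2$ and $L^\infty$ norms are equivalent there, so (a) gives $\|P^j\tilde A\|_\infty\to0$. However, (4) and Assumption 3 imply that $P^jA(s,a)$ tends to $1$ or $0$ as $\beta^\top M^js\to\pm\infty$. Since $\mu>0$, it follows that $\|P^j\tilde A\|_\infty\ge1/2$ for all $j\geq1$, a contradiction. ∎

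### A.2 Proof of Theorem 1

The observed law determines $P$ and the conditional mean of the left side of (1). Write one row of the difference between two parameters as $\Delta=(g_0,g,u)$, where $u(z)$ has summable coefficients. Put

$$
f_\Delta=g_0+g^\top S+u(P)A.
$$

Observational equivalence gives $f_\Delta=0$. We prove the stronger implication

$$
\bar f_\Delta=0\ \Longrightarrow\ \Delta=0.\tag{6}
$$

Since $u(P)A$ is bounded and $\mu>0$, we have $g=0$. Also $Pf_\Delta=0$, and centering gives $Pu(P)\tilde A=0$.

Suppose $u\neq0$. The function $zu(z)$ is holomorphic in the unit disc. It has finitely many zeros in a smaller closed disc containing the spectrum of $P$ on $L_0^2$. Write $zu=qu_1$, where $q$ is a monic polynomial and $u_1$ has no zeros there. Then $u_1(P)$ is invertible, so $q(P)\tilde A=0$, contrary to Lemma 1(b).

Hence $u=0$, and then $g_0=0$. Finally, $\Omega$ is the residual covariance in (1). ∎

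### A.3 Proof of Lemma 2

Put $g=\bar f\mu e^{\kappa|\cdot|^2}$, which is integrable by the choice of $\kappa$. Its Fourier transform is $\mathbb Ef\Psi$, so $\|\mathbb Ef\Psi\|$ is a constant multiple of its Sobolev norm $\|g\|_{H^{-p}}$. Moreover,

$$
P^tf(x)=\int g\,\chi_x,\qquad\chi_x(s')=e^{-\kappa|s'|^2}p_t(x,s')/\mu(s').
$$

By duality, it suffices to find $t$ with $\mathbb E\|\chi_{X_0}\|_{H^p}^2<\infty$.

Fix $0<\epsilon<\kappa/(p+1)$. Take $\eta$ small and $t$ large in (5). For $|\alpha|\le p$, both $|\partial^\alpha p_t|/\mu$ and $|\partial^\alpha\mu|/\mu$ are then at most $C\exp\{\epsilon(|s|^2+|s'|^2)\}$. Each derivative of $p_t/\mu$ of order at most $p$ is a linear combination of products of at most $p+1$ such ratios. Hence $\|\chi_x\|_{H^p}^2\le Ce^{2\kappa|s|^2}$, which is integrable. ∎

### A.4 Proof of Lemma 3

Write $k=k(\delta)$, which tends to infinity by Lemma 1(b). Fix $\varrho<\varrho_1<R<1/r$ and $\eta\in(0,1/3)$. We show that, for large $k$,

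$$
\max_{|z|=\varrho_1}|h(z)|<(\varrho_1/R)^{(1-3\eta)k}.\tag{7}
$$

Cauchy's estimate then proves the lemma on letting $\varrho_1\downarrow\varrho$, $R\uparrow1/r$ and $\eta\downarrow0$. Suppose that (7) fails.

*Counting zeros.* We have $|h|\le C$ on $|z|\le R$. Choose $a\in(0,1)$ so small that

$$
\frac{R(\varrho_1+a)}{R^2-a\varrho_1}\le(\varrho_1/R)^{1-\eta}.
$$

On $|z|=\varrho_1$, the left side bounds the Blaschke factor, for the disc of radius $R$, of any zero in $|z|\le a$. If $h$ has $N$ such zeros, then

$$
(\varrho_1/R)^{(1-3\eta)k}\le C(\varrho_1/R)^{(1-\eta)N}.
$$

Thus $N\le(1-2\eta)k$ for large $k$.

*Removing them.* Write $h=qh_1$, where $q$ is monic with these $N$ zeros. Then $|h_1|\le e^{Ck}$ on $|z|\le R$, and $\max_{|z|=\varrho_1}|h_1|\ge e^{-Ck}$. The three circles theorem gives $\max_{|z|=a/2}|h_1|\ge e^{-Ck}$. The function $Ck-\log|h_1|$ is nonnegative and harmonic in $|z|<a$. Harnack's inequality therefore gives $|h_1|\ge e^{-Ck}$ throughout $|z|\le a/2$.

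*Constructing a polynomial of low degree.* By compactness, for each $t>0$ there is a monic polynomial $\pi_t$ such that $\pi_t(P)$ maps $L^2_0$ into a closed invariant subspace on which $P$ has spectral radius below $t$. On the subspace for $t=a/2$, a Cauchy integral over $|z|=a/2$ gives $\|h_1(P)^{-1}\|\le e^{Ck}$. Consequently,

$$
\|(\pi_{a/2}q)(P)\tilde A\|_2\le e^{C_1k}\delta
$$

for some $C_1$. Choose $t$ with $t^\eta e^{C_1}<1$, and note that $\|P^j\pi_t(P)\|\le C_tt^j$. For large $k$, the monic polynomial $q_1=z^{\lceil\eta k\rceil}\pi_t\pi_{a/2}q$ has degree below $k$ and satisfies $\|q_1(P)\tilde A\|_2\le\delta$. This contradicts the definition of $k$. ∎

### A.5 Proof of Theorem 2

*Moment errors.* Consider one row of a candidate $\theta'$ and put $\Delta=\theta-\theta'$. Its residual in $D_T(\theta')$ is

$$
f_\Delta(X_t)+e_{t+1}-\sum_{1\le k\le K}\Theta_k'(A_{t+k}-\mathbb E_tA_{t+k})+\sum_{k>K}\Theta_k'\mathbb E_tA_{t+k}.
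$$

Let $v=\mathbb E\|\Psi(S_t)\|^2$. The terms $e_{t+1}\Psi(S_t)$ are uncorrelated, and the terms $(A_{t+k}-\mathbb E_tA_{t+k})\Psi(S_t)$ are uncorrelated at lags of $k$ or more. The contribution of the last three parts of the residual, maximized over $\theta'$, thus has root mean square at most

$$
Q\sqrt{v/n}\Big\{1+\sum_{k\ge1}r^k\sqrt{2k}+\frac r{1-r}\Big\}\le\frac{2Q\sqrt{v/n}}{(1-r)^2}.
$$

At $\theta'=\theta$, Markov's inequality and the ergodic theorem give the coverage claim.

By the spectral gap, the sample mean of $f(X_t)\Psi(S_t)$ has variance $O(1/n)$, uniformly for $f$ among $1$, the coordinates of $S$ and the functions $P^kA$. Summing with weights $r^k$ gives

$$
\sup_{\theta'}\|D_T(\theta')-\mathbb Ef_\Delta\Psi\|=O_P(T^{-1/2}).
$$

Therefore, uniformly over $\theta'\in\mathcal C_T\cup\{\hat\theta\}$ and over outcome blocks,

$$
\|\mathbb Ef_\Delta\Psi\|=O_P(T^{-1/2}).\tag{8}
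$$

*Eliminating the state.* Let $\chi(z)=\det(zI-M)$, and use tildes for centering. The state block reads $(P-M)\tilde S=B(P)\tilde A$. Hence $\chi(P)\tilde f_\Delta=h_\Delta(P)\tilde A$, where

$$
h_\Delta(z)=g^\top\operatorname{adj}(zI-M)B(z)+\chi(z)u(z).
$$

The coefficients of $h_\Delta$ are $O(r^j)$. By (8) and Lemma 2, $\|P^{n_0}h_\Delta(P)\tilde A\|_2=O_P(T^{-1/2})$. Apply Lemma 3 to $z^{n_0}h_\Delta$. For every $\eta>0$, with probability tending to one,

$$
\|h_\Delta\|_\varrho\le(r\varrho)^{(1-\eta)k_T}.\tag{9}
$$

*Recovering the parameter.* We claim that

$$
\|\Delta\|\le C\big(\|h_\Delta\|_\varrho+\|\mathbb Ef_\Delta\Psi\|\big).\tag{10}
$$

Otherwise there is a sequence with $\|\Delta\|=1$ along which both terms on the right tend to zero. Pass to a subsequence on which $(g_0,g)$ converges. Then $\chi u$ converges in $\|\cdot\|_\varrho$. So does $u$, since $1/\chi$ has an absolutely convergent Laurent series on $|z|=\varrho$. The limit has norm one and satisfies $\mathbb Ef_\Delta\Psi=0$. Uniqueness of Fourier transforms gives $\bar f_\Delta=0$, contrary to (6).

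By Lemma 1(a), $k_T=o(\log T)$, so the bound (8) is negligible relative to (9). Combining (8)–(10), the Lipschitz property of $A^*$ and (2) proves part (a).

*Lower bound.* Let $q(z)=\sum_jq_jz^j$ attain $d_{k_T}$, and put

$$
h=\epsilon q\big/\max_j(|q_j|r^{-j})
$$

for a small constant $\epsilon>0$. Then $|h_j|\le\epsilon r^j$, with equality for some $j\le k_T$. As $q$ is monic, $\|h(P)\tilde A\|_2\le\epsilon T^{-1/2}$.

Let $\bar a$ be the historical mean action. Consider two outcome blocks whose first coordinates have conditional means

$$
Q/2\qquad\text{and}\qquad Q/2-h(1)\bar a+\sum_kh_k\mathbb E_tA_{t+k},
$$

and whose other coordinates have conditional mean zero. For small $\epsilon$, both obey Assumption 4, and $y_*:=Q/2-h(1)\bar a\ge Q/4$. By the chain rule, the Kullback–Leibler divergence between their data laws is at most $CT\|h(P)\tilde A\|_2^2\le C\epsilon^2$. Their total variation distance is thus at most $1/3$ for small $\epsilon$.

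The first optimal plan is zero. In the second economy, $\mathcal T=h(F)$ and $y\equiv y_*$. Map deterministic paths isometrically into the Hardy space $H^2$ by $(x_t)\mapsto\sum_t\gamma^{t/2}x_tz^t$. Then $F^*$ becomes multiplication by $\varrho z$, so

$$
\|\mathcal T^*y\|_\gamma=y_*\Big\|\frac{h(\varrho z)}{1-z/\varrho}\Big\|_{H^2}\ge\frac{y_*}{2}\,\epsilon(r\varrho)^{k_T}.
$$

Since $\|\mathcal T\|\le\epsilon/(1-r\varrho)$, the two optimal plans are at least $c(r\varrho)^{k_T}$ apart. The events that a learned plan lies strictly within half this distance of each are disjoint. Their probabilities under the respective laws sum to at most $4/3$. One of them therefore fails with probability at least $1/3$, and (2) proves part (b). ∎

### A.6 Proof of Theorem 3

Part (a) follows from Lemma 1.

*Part (b).* Rescale the state to have covariance $I$, and put $b(s)=\Lambda(\beta^\top s)$. The normalized Hermite polynomials are orthonormal eigenfunctions of $P$, with eigenvalues $e^{-\alpha^\top\ell}$. Recall that

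$$
\Lambda(x)-\frac12=\int_0^\infty\frac{\sin(\xi x)}{\sinh(\pi\xi)}\,d\xi.
$$

By Gaussian integration by parts, the Hermite coefficients $b_\alpha$ of $b-1/2$ vanish for even $|\alpha|$. For odd $|\alpha|$,

$$
|b_\alpha|=\frac{|\beta^\alpha|}{\sqrt{\alpha!}}\int_0^\infty\frac{\xi^{|\alpha|}e^{-|\beta|^2\xi^2/2}}{\sinh(\pi\xi)}\,d\xi\ge e^{-C|\alpha|\log(1+|\alpha|)},
$$

as is seen by integrating over $[1,2]$.

List the eigenvalues with odd $|\alpha|\ge3$ as $z_1\ge z_2\ge\cdots$, with coefficients $b_1,b_2,\dots$. Counting lattice points in a simplex gives

$$
-\log z_j\sim(2\,p!\,\ell_1\cdots\ell_p\,j)^{1/p}.\tag{11}
$$

By the Borel–Cantelli lemma, almost every $\ell$ satisfies $|v^\top\ell|\ge c|v|^{-p}$ for all nonzero $v\in\mathbb Z^p$. Every $\ell$ does so if $p=1$. Hence, for distinct $i,j\le n$,

$$
|z_i-z_j|\ge(c/n)\max(z_i,z_j),\qquad|b_i|\ge e^{-Cn\log n}.\tag{12}
$$

Define $\bar d_k$ like $d_k$, with $b-1/2$ in place of $\tilde A$. Conditioning on $S_t$ gives $\bar d_k\le d_k$. Every monic $q$ of degree $k$ satisfies

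$$
1=\sum_{i\le k+1}q(z_i)\Big/\prod_{j\le k+1,\,j\ne i}(z_i-z_j).
$$

With (12), this yields $\bar d_k\ge e^{-Ck\log k}z_1\cdots z_k$ for $k\ge2$. Conversely, $P(A-b)=0$, so the polynomial $z\chi(z)\prod_{j\le k-p-1}(z-z_j)$ gives $d_k\le z_1\cdots z_{k-p-1}$. By (11),

$$
-\log d_k\sim-\log\bar d_k\sim\frac p{p+1}(2\,p!\,\ell_1\cdots\ell_p)^{1/p}k^{1+1/p}.\tag{13}
$$

Inverting (13) gives the formula for $k_T$.

Now let $u(z)$ be a row of $\sum_k(\hat\Theta_k-\Theta_k)z^k$, and take $n=2k_T$. By (8) and Lemma 2, $|b_iz_i^{n_0}u(z_i)|=O_P(T^{-1/2})$ uniformly in $i$. Interpolate $u$ at $z_1,\dots,z_n$. On $|z|=z_n$, each Lagrange basis polynomial is at most $(Cn)^n$ by (12). Since $u$ is bounded on the unit disc, Hermite's contour formula bounds the remainder by $C^nz_1\cdots z_n=o(T^{-1/2})$. Cauchy's estimate then gives

$$
|u_k|\le z_n^{-k}e^{Cn\log n}\,O_P(T^{-1/2}).
$$

For fixed $k$ the prefactor is $T^{o(1)}$, because $n\log n=o(\log T)$.

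*Part (c).* After a linear change of coordinates, all $\beta_i\ne0$. Fix a closed ball $\mathcal K$ of admissible values of $\tau=(M_0,M,B_0,\Sigma)$. Choose $\tau_0$ covered by part (b), with $M$ and $\Sigma$ so small that the following hold:

1. All segments from $\tau_0$ to $\mathcal K$ are admissible.
2. The stationary densities satisfy $\mu_{\tau_0}\le C_\tau\mu_\tau$ for $\tau\in\mathcal K$.

The first is possible because stable matrices form an open set that is star-shaped about zero. The second follows from (5).

Put $g_j^\tau(s)=\mathbb E_\tau(A_j\mid S_0=s)$. Let $\mathcal G_k(\tau)$ be the Gram determinant of $1,g_0^\tau,\dots,g_{k-1}^\tau$ in $L^2(\mu_{\tau_0})$. The stationary Gram determinant of $1,A,\dots,P^{k-1}A$ is $\prod_{j<k}d_j^2$. Conditioning on $S_t$ decreases a Gram matrix, and $d_j\le1$ is nonincreasing. For $\tau\in\mathcal K$ this gives the first bound below, and (13) gives the second:

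$$
\mathcal G_{2k}(\tau)\le C^kd_k(\tau)^{2k},\qquad\mathcal G_k(\tau_0)=\prod_{j<k}\bar d_j^{\,2}\ge e^{-Ck^{2+1/p}}.\tag{14}
$$

Parameterize one segment by $x\in[0,1]$, with $\tau_0$ at $x=0$. Write $g_j^\tau$ as a sum over actions and an integral over states. Moving $x$ by a small complex amount of modulus at most $\epsilon$ multiplies the modulus of each Gaussian transition density by at most $\exp\{C\epsilon(1+|s_t|^2+|s_{t+1}|^2)\}$. By (4),

$$
\sum_{t\le j}|S_t|^2\le C\Big(|S_0|^2+j+\sum_{1\le t\le j}|\varepsilon_t|^2\Big).
$$

For small $\epsilon$, each $g_j^\tau$ thus extends holomorphically to the $\epsilon$-neighborhood $\mathcal D$ of $[0,1]$, with $|g_j^\tau(s)|\le C^{j+1}e^{C\epsilon|s|^2}$. Hence $\mathcal G_k$ extends with $|\mathcal G_k|\le e^{Ck^2}$.

Every nonnegative superharmonic function $v$ on $\mathcal D$ satisfies $\int_0^1v\le C_{\mathcal D}\,v(0)$. Indeed, by the Riesz decomposition (Ransford, 1995) it suffices to check harmonic functions and Green functions. Harnack's inequality covers the former, and the latter when the pole is away from $[0,1]$. For a pole near $[0,1]$, the integral is bounded above and the value at zero is bounded below.

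Apply this inequality to $v=Ck^2-\log|\mathcal G_k|$. By (14),

$$
\int_0^1|\log\mathcal G_k|\,dx\le Ck^{2+1/p}.
$$

Therefore $\sum_{i\ge1}i^{-2}2^{-i(2+1/p)}|\log\mathcal G_{2^i}|$ is finite almost everywhere on each segment. By polar coordinates, it is finite almost everywhere on $\mathcal K$. At such points, (14) and monotonicity of $d_k$ give $-\log d_k\le Ck^{1+1/p}\log^2k$ for all large $k$. Together with (a), this proves (c). ∎

### A.7 Proof of Theorem 4

Let $\mathcal H=\mathcal N_\infty\vee\sigma(U_s:s<0)$ and $\omega_a=1\{A_0=a\}/\mathbb P(A_0=a\mid Z_0)$. Since $\mathbb E(\omega_a\mid\mathcal H)=1$, the formula $\mathbb E_n^a(\cdot)=\mathbb E(\omega_a\,\cdot\mid N=n)$ defines two probability laws. Both agree on $\mathcal H$ with the original law given $N=n$. Throughout, $n$ ranges over a set of full probability, which is dense.

The variables $Y_j^0$ and $\mathbb E_iA_k$ for $i<0$ are $\mathcal H$-measurable, so they cancel in $\mathbb E_n^1-\mathbb E_n^0$. For $i\ge0$ we have $\mathbb E_n^a\mathbb E_iA_k=\mathbb E_n^aA_k$, since $\omega_a$ and $N$ are $\mathcal F_0$-measurable. Substituting in (3) gives the stated equation.

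For uniqueness, suppose $\sum_kc_k\nu_k(N)=0$ almost surely, with $\sum_k|c_k|<\infty$. Note that $\nu_0=1$ and $|\nu_k|\le1$. Put $H=\sum|\Phi_{jk}^Z|$, so that $|Z_j-\psi_j^\top n-\xi_j|\le H$.

If $\psi_j^\top n\to\pm\infty$, then $A_j$ converges in mean to the same constant $a_j\in\{0,1\}$ under both laws. Thus $\nu_j(n)\to0$. Letting $n\to\infty$ in a direction orthogonal to no $\psi_j$ gives $c_0=0$.

Fix $k\ge1$ and $x>0$. By pairwise independence, some vector $v$ is orthogonal to $\psi_k$ and to no other $\psi_j$. Let $n\to\infty$ within bounded distance of the ray through $v$, with $\psi_k^\top n\to-x$. Then $\nu_j(n)\to0$ for every $j\ne0,k$. By dominated convergence, $c_k\nu_k(n)\to0$. It remains to show that $\nu_k(n)$ stays away from zero when $x$ is large.

Under $\mathbb E_n^a$, write

$$
Z_k=\psi_k^\top n+\xi_k+\zeta+\Phi_{k0}^Za+R.
$$

Here $\zeta$ collects the expectations formed before date 0, together with the terms $\mathbb E_iA_j$ for $i\ge0$ and $j\ne0,k$, each replaced by its limit $a_j$. It is $\mathcal H$-measurable, does not depend on $a$, and satisfies $|\zeta|\le H$. The remainder satisfies $|R|\le H$ and

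$$
\mathbb E_n^a|R|\le o(1)+H\,\mathbb E_n^aA_k\le o(1)+Ce^{-x},
$$

because $\Lambda(z)\le e^z$. Since $\Lambda(z)=e^z\{1-\Lambda(z)\}$,

$$
\big|e^x\Lambda(Z_k)-e^{\xi_k+\zeta+\Phi_{k0}^Za}\big|\le Ce^{\xi_k}\big\{|R|+o(1)+\min(1,e^{\xi_k-x})\big\}.
$$

The variable $e^{\xi_k}$ has a fixed integrable law. The expectation of the right side therefore vanishes when first $n\to\infty$ and then $x\to\infty$. In that order of limits,

$$
e^x\nu_k(n)-(e^{\Phi_{k0}^Z}-1)\,\mathbb E(e^{\xi_k+\zeta}\mid N=n)\longrightarrow0.
$$

The last expectation is at least $e^{-H}\mathbb Ee^{\xi_k}$, and $\Phi_{k0}^Z\ne0$. Thus $\liminf_n|\nu_k(n)|>0$ for large $x$, and $c_k=0$. ∎

### A.8 Proof of Proposition 1

Here $\mathbb E_tA_{t+k}$ equals $A_{t+k}$ for $k\le K$ and $1/2$ otherwise. Equation (1) is thus an exact regression on $(1,S_t,A_t-\tfrac12,\dots,A_{t+K}-\tfrac12)$, with intercept $\Gamma_0+\frac12\sum_k\Theta_k$.

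The coins are independent. The state has bounded second moment and contains the independent nondegenerate term $\varepsilon_t$. The population Gram matrix is therefore bounded below uniformly in $K$.

Each regressor is a linear process in independent variables with bounded fourth moments and uniformly bounded absolute coefficient sums. Each sample Gram entry thus has variance $O(1/T)$, and the matrix error is $O_P(K/\sqrt T)$. The score is a martingale, so the least squares error is $O_P(\sqrt{K/T})$.

Set $\hat\Theta_k=0$ for $k>K$ and recover $\hat\Gamma_0$ from the intercept. Since $r^K\le T^{-1/2}$, we obtain $\|\hat\theta-\theta\|=O_P(\varrho^K\sqrt{K/T})$. By (2), the regret is $O_P(\gamma^{-K}K/T)=O_P(T^{-\zeta}\log T)$. ∎
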